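\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{remark}{\par\smallskip\noindent\textit{Remark: }}{\par\smallskip}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\Box$\par\smallskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ball}{\mathcal{Y}_{\epsilon,\delta}}

\begin{document}

\title{One-Pass File Updates Under Insertions And Deletions: A Tight Time--Memory Lower Bound For Deterministic Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A client and a server share a file of $n$ symbols from a fixed alphabet. The client makes up to $\epsilon n$ insertions and $\delta n$ deletions, for constants $\epsilon,\delta>0$, and must describe the result to the server without error. Wang, Cadambe, Jaggi, Schwartz and M\'edard showed that a quadratic-time dynamic program does this at a rate that vanishes with $\epsilon$ and $\delta$. We determine how far the computation can be reduced when the encoder reads the new file once, makes $T\ge n$ probes to the old file, and has $S\ge\log n$ bits of memory. Unless $TS=\Omega(n^2)$, a deterministic encoder saves only $O(S)$ bits in the worst case over sending the new file verbatim. The bound is tight: for $S$ between polylogarithmic and linear, $O(n^2/S)$ probes give the optimal rate. Randomness removes the obstacle. For files chosen independently of its coins, a zero-error one-pass encoder attains the optimal rate in expectation with $n^{1+o(1)}$ time and $n^{o(1)}$ memory. Both of our encoders are also rate-optimal for i.i.d.\ random edits.
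\end{abstract}

\section{Introduction}
Backup and version-control systems handle files that can be much larger than the memory of the machine that edits them. It is then natural to stream the new version, look up parts of the old version as needed, and write the update along the way. Differencing algorithms that use linear time and very little memory have been designed for such systems, and they work well on real data~\cite{ajtai}.

Wang, Cadambe, Jaggi, Schwartz and M\'edard~\cite{wang,wangj} gave a file-update scheme with an information-theoretic guarantee. Suppose that the new file $\Y$ arises from the old file $\X\in\A^n$ by at most $\epsilon n$ insertions and $\delta n$ deletions (InDels), and let $q=|\A|$. Their deterministic encoder aligns the two files by dynamic programming in time $O(n^2)$. It achieves the rate
\[
H(\epsilon)+H(\delta)+\epsilon\log q+O(\epsilon^2),
\]
which is close to optimal for large $q$ and small $\epsilon,\delta$. We ask how much of this guarantee survives when time and memory are both limited.

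\subsection{Our work/contributions}
Let the encoder make $T\ge n$ probes to $\X$ and use $S\ge\log n$ bits of memory. Throughout, $q\ge2$ and $\epsilon,\delta>0$ are constants, and no decoding error is allowed. Table~\ref{tab} summarizes three results.

\begin{enumerate}
\item \emph{Lower bound (Theorem~\ref{thm:LB}).} There is $c>0$ such that a deterministic encoder that reads $\Y$ once and has $TS\le cn^2$ must send $|\Y|\log q-O(S)$ bits for some admissible new file with $|\Y|\ge n$. This holds for at least half of all old files, however small the constants $\epsilon$ and $\delta$ are. The theorem also allows the encoder to jump around in $\Y$. If it reads $U\ge n$ symbols of $\Y$ in $J$ sequential scans and $TUS\le cn^3$, it saves only $O(JS)$ bits.

\item \emph{Matching deterministic scheme (Theorem~\ref{thm:det}).} For $S$ between $\mathrm{polylog}(n)$ and $n$, one pass and $O(n^2/S)$ probes achieve the optimal rate. So when $S=o(n)$, a constant factor in $T$ separates no compression from the best possible compression.

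\item \emph{Randomized scheme (Theorem~\ref{thm:ran}).} With private coins, one pass, $n^{1+o(1)}$ time and $n^{o(1)}$ memory achieve the optimal rate. The coins affect the length of the message but never its correctness. The length bound holds in expectation and with high probability for every fixed admissible pair of files.
\end{enumerate}

By the optimal rate we mean the exact information-theoretic limit, which we attain without evaluating it in closed form. The schemes do not need to know $\epsilon$ or $\delta$, and they are optimal for both the arbitrary and the random edit model of~\cite{wang}.

The lower bound says nothing once $JS$ exceeds a constant multiple of $n$. In particular, it does not cover unrestricted random access to both files. We prove its tightness only for a single pass.

\begin{table}[ht]
\centering
\caption{Worst-case file updates. The last three rows read $\Y$ once and have $\mathrm{polylog}(n)\le S=o(n)$.}
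\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Ref & Encoder & Work & Memory & Rate\\
\hline\hline
\cite{wang} & deterministic & time $O(n^2)$ & unrestricted & $H(\epsilon)+H(\delta)+\epsilon\log q+O(\epsilon^2)$\\
\hline
Theorem~\ref{thm:LB} & any deterministic & at most $cn^2/S$ probes & $S$ & at least $\log q$\\
\hline
Theorem~\ref{thm:det} & deterministic & $O(n^2/S)$ probes & $S$ & optimal\\
\hline
Theorem~\ref{thm:ran} & randomized & time $n^{1+o(1)}$ & $n^{o(1)}$ & optimal\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}
Information-theoretic work on file updates~\cite{ma,wang,wangj} places no limit on the encoder's memory. The closest lower bound that we know is due to Ajtai, Burns, Fagin, Long and Stockmeyer~\cite{ajtai}. They show that small-memory algorithms making a single pass over \emph{both} files compress transposed blocks poorly. Our bound allows adaptive random access to the old file and an arbitrary message format, and its hard instances need only a small fraction of InDels.

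Streaming one string while probing the other is the asymmetric streaming model of Saks and Seshadhri~\cite{saks}. In that model, edit distance has deterministic constant-factor approximations with polynomial time and memory $n^{a}$ for any $a>0$~\cite{cheng}. Li and Zheng~\cite{li} prove memory lower bounds for exact and near-exact computation. Our method also gives a time--memory bound for every constant approximation factor (Corollary~\ref{cor:ED}). Yu and Zhan~\cite{yu} separate deterministic from randomized time--memory tradeoffs for a total function on oblivious branching programs, a setting incomparable with ours.

When both strings are stored, randomized approximation schemes for edit distance are now known~\cite{mao}, and a recent preprint gives almost-linear time~\cite{openai}. The point of Theorem~\ref{thm:ran} is therefore the combination of almost-linear time with one pass and small memory. Our encoder neither estimates the edit distance nor finds an alignment.

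We use several known ideas. Cutting and pasting computations along pairs of blocks that are never examined together is classical; see \v{D}uri\v{s} and Galil~\cite{duris}. We combine it with concentration of measure, in the spirit of the blowing-up lemma~\cite{agk}. The hierarchy in our randomized scheme is modelled on the tree decomposition of Andoni, Krauthgamer and Onak~\cite{ako}. Each of its nodes runs a variant of the bandit algorithm of Auer et al.~\cite{auer}. Trees of such learners appear in~\cite{chain}.

\section{Model}
\subsection{Notational Convention}
The alphabet $\A$ has size $q\ge2$. The old file is $\X\in\A^n$, and the new file $\Y$ has length $N$. Logarithms are to base $2$, and $H$ denotes entropy or the binary entropy function. We take $n$ sufficiently large. Implied constants may depend on $q$ and on the edit fractions.

\subsection{Edit Process}
A \emph{script} is a sequence of operations of three kinds: keep the next input symbol, delete it, or insert a specified symbol. A script with $r$ keeps and deletions in total \emph{consumes} a string of length $r$ and \emph{produces} an output string. We use the two models of~\cite{wang}, with $\epsilon,\delta\in(0,1)$.

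\subsubsection{Random edits (RPES-LtRRID)}
Here $\epsilon+\delta<1$ and $\X$ is uniform. Independently at each step, the process inserts a uniform symbol with probability $\epsilon$, deletes with probability $\delta$, and otherwise keeps. It stops when it tries to consume a symbol beyond the end of $\X$. Every script that consumes $n$ symbols can occur, and its probability depends only on the number of operations of each kind. We have $\Ex N=O(n)$.

\subsubsection{Arbitrary edits (APES-AID)}
Here $\X$ is arbitrary. The set $\ball(\X)$ consists of the files produced from $\X$ by scripts with at most $\epsilon n$ insertions and $\delta n$ deletions. Allowing edits in any order gives the same set~\cite[Fact~1]{wang}. We call $\Y$, or the pair $(\X,\Y)$, \emph{admissible} if $\Y\in\ball(\X)$.

\subsection{Communication Model}
The encoder writes a binary message. The decoder must recover $\Y$ from the message and $\X$, without error.

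For the lower bound we fix $n$ and $N$. A deterministic encoder is then any program with at most $2^S$ states. Each state does one of four things: it \emph{probes} a specified position of $\X$, \emph{reads} a specified position of $\Y$, appends a specified bit to the write-only message, or halts. The next state is an arbitrary function of the current state and the symbol obtained. The initial state may be any function of $\X$. Thus internal computation is free, and so is any index of $\X$ that fits in memory. The decoder is unrestricted.

A \emph{scan} is a maximal sequence of successive reads at positions $u,u+1,u+2,\dots$ of $\Y$. Probes and outputs may be interleaved with these reads. The encoder has \emph{parameters} $(T,U,J,S)$ if, on every admissible pair, it makes at most $T$ probes and at most $U$ reads, and the reads form at most $J$ scans. We always assume
\[
T\ge n,\qquad U\ge n,\qquad J\ge1,\qquad S\ge\log n.
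\]
An encoder making $p$ passes over $\Y$ has $U=pN$ and $J=p$.

Our schemes are ordinary RAM algorithms and need not know $N$ in advance. A scheme has \emph{redundancy} $\rho$ if its expected message length is at most
\begin{align}
\log|\ball(\X)|+\rho &\quad\text{on every admissible pair, and}\label{eq:opt1}\\
H(\Y|\X)+\rho &\quad\text{under random edits.}\label{eq:opt2}
\end{align}
In~\eqref{eq:opt1} the expectation is over the encoder's coins only. Up to $o(n)$, the leading terms are lower bounds on the worst-case length for the given $\X$ and on the average length, respectively~\cite[Section~III]{wang}. So redundancy $o(n)$ means the optimal rate in both models.

\section{Lower Bound}
\subsection{Proof Roadmap}
We run the encoder on two \emph{independent} uniform files and cut both into blocks. With few probes, the encoder examines only a small fraction of the pairs of blocks closely. So there is a shift $s$ such that, for most $i$, it barely probes block $i+s$ of $\X$ while it works on block $i$ of $\Y$.

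For almost every such $i$, we can replace block $i$ of $\Y$ by a near copy of block $i+s$ of $\X$ without changing the states in which the encoder leaves that block (Lemma~\ref{lem:pair}). These replacements make the pair admissible and preserve the length of the message (Lemma~\ref{lem:shift}).

It remains to show that the message was long. This needs an argument, because the encoder has no obligations on unrelated files. We show that its correctness on admissible pairs forces it to be almost injective on half of all new files (Lemma~\ref{lem:inj}).

\subsection{Proof Details}
Fix $0\le\epsilon'<\epsilon$ and $n\le N\le(1+\epsilon')n$. Put $\beta=\frac18\min(\epsilon-\epsilon',\delta)$, and choose a constant $\gamma\in(0,1/2)$ with
\begin{equation}\label{eq:gamma}
2\gamma+H(\gamma)+\gamma\log q\le\beta^2/4 .
\end{equation}
Until Theorem~\ref{thm:LB}, we consider an encoder with
\begin{equation}\label{eq:small}
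TUS\le cn^3,\qquad JS\le cn,
\end{equation}
where $c\le1$ is a sufficiently small positive constant.

We first control the encoder on inadmissible inputs. Add to its state the position of the last read, and counters for the probes, reads, scans and output bits. Make it halt rather than exceed $T$, $U$, $J$ or $\lceil N\log q\rceil$, respectively. We call the result the \emph{clocked program}. It halts and obeys these limits on every input, and its state determines how many bits it has written. The additions take $O(\log n)$ bits. So it has at most $2^\sigma$ states, where $S\le\sigma=O(S)$ with a constant independent of $c$.

Set
\[
L=\Big\lceil\frac{24\,U\sigma}{\beta\gamma n}\Big\rceil,\qquad m=\lfloor n/L\rfloor,\qquad h=\lceil\beta m\rceil .
\]
Then $\log n\le L=O(US/n)$. For small enough $c$, \eqref{eq:small} gives
\begin{equation}\label{eq:param}
\Big(\frac UL+2J\Big)\sigma\le\frac{\beta\gamma n}{12},\qquad TL\le\frac{\beta^2\gamma n^2}{24}.
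\end{equation}
Since $T\ge n$, it follows that $L\le\beta n$ and $mL\ge n-L\ge n/2$. Cut the files into consecutive \emph{blocks} $\X^{(1)},\X^{(2)},\dots$ and $\Y^{(1)},\Y^{(2)},\dots$ of length $L$. The last block of each file may be shorter.

\begin{definition}[Visits and traces]
Let $I$ be an interval of positions of $\Y$. A \emph{visit} to $I$ begins with a read inside $I$ that is the first read of the computation or follows a read outside $I$. It lasts until the program reaches a state that halts or reads outside $I$. The state in which the visit begins is its \emph{entry state}, and the state that it reaches is its \emph{exit state}. The \emph{trace} of $I$ lists the entry and exit states of all visits to $I$.

Given $\X$, a string $y\in\A^{I}$ \emph{fits} a trace if, with $y$ written in $I$, the visit starting from each listed entry state ends in the corresponding exit state.
\end{definition}

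For any $v\ge0$, there are at most $2^{2v\sigma+1}$ traces with at most $v$ visits.

\begin{lemma}\label{lem:paste}
Replace the contents of some disjoint intervals of $\Y$ by strings that fit their traces. Then these traces, the computation outside the visits to these intervals, and the final state are unchanged. In particular, the length of the message is unchanged.
\end{lemma}
\begin{pf}
Follow both computations from their common initial state. Outside the visits to the intervals, they see the same symbols and take the same steps. They therefore begin each visit in the same state, and by the definition of fitting they end it in the same state.
\end{pf}

We use the following form of concentration of measure.

\begin{fact}[McDiarmid~\cite{mcd}]\label{fact:mcd}
Suppose that $f:\A^L\to\mathbb R$ changes by at most $1$ when one coordinate changes. Under the uniform measure $\mu$, for every $u>0$, each of the events $f\ge\Ex f+u$ and $f\le\Ex f-u$ has probability at most $e^{-2u^2/L}$.
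\end{fact}

Consequently, if every string in $\mathcal F\subseteq\A^L$ is at Hamming distance more than $\beta L$ from every string in $\mathcal G\subseteq\A^L$, then
\begin{equation}\label{eq:far}
\mu(\mathcal F)\,\mu(\mathcal G)\le e^{-\beta^2L/2}.
\end{equation}
Indeed, for nonempty $\mathcal F$, let $f$ be the distance to $\mathcal F$ and take $u=\beta L/2$. Fact~\ref{fact:mcd} bounds $\mu(\mathcal F)$ if $\Ex f\ge u$, and it bounds $\mu(\mathcal G)$ otherwise.

\begin{definition}
Run the clocked program on $(\X,\Y)$, and let $1\le i,j\le m$.
\begin{itemize}
\item Block $i$ is \emph{busy} if $\Y^{(i)}$ receives more than $\gamma L/\sigma$ visits.
\item The pair $(i,j)$ is \emph{heavy} if more than $\gamma L$ positions of $\X^{(j)}$ are probed during the visits to $\Y^{(i)}$.
\item The pair $(i,j)$ is \emph{repairable} if some string within Hamming distance $\beta L$ of $\X^{(j)}$ fits the trace of $\Y^{(i)}$. To \emph{repair} it is to replace $\Y^{(i)}$ by the lexicographically first such string.
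\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pair}
Let $\X\in\A^n$ and $\Y\in\A^N$ be independent and uniform, and fix $(i,j)$. The probability that block $i$ is not busy and $(i,j)$ is neither heavy nor repairable is at most $\beta/6$.
\end{lemma}
\begin{pf}
Condition on the symbols of $\X$ outside $\X^{(j)}$. Give the computation the label $\omega=(\tau,R,v)$. Here $\tau$ is the trace of $\Y^{(i)}$, $R$ is the set of positions of $\X^{(j)}$ probed during the visits to $\Y^{(i)}$, and $v\in\A^R$ lists the symbols in those positions. By~\eqref{eq:gamma}, the number of labels for which $i$ is not busy and $(i,j)$ is not heavy is at most
\[
2^{2\gamma L+1}\cdot2^{H(\gamma)L}\cdot q^{\gamma L}\le2^{1+\beta^2L/4}.
\]

Fix such a label. For $y\in\A^L$, simulate a visit from each entry state of $\tau$, with $y$ in block $i$ and with probes to $R$ answered by $v$. Let $\mathcal F_\omega$ be the set of $y$ for which every one of these visits probes $\X^{(j)}$ only inside $R$ and ends in the exit state listed in $\tau$. Let $\mathcal G_\omega$ be the set of strings at distance more than $\beta L$ from all of $\mathcal F_\omega$. Both sets depend only on $\omega$ and on the symbols on which we conditioned.

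Suppose that the actual label is $\omega$. Then $\Y^{(i)}\in\mathcal F_\omega$, and every member of $\mathcal F_\omega$ fits $\tau$ given the actual $\X$. If $(i,j)$ is not repairable, we therefore also have $\X^{(j)}\in\mathcal G_\omega$. The two blocks are independent and uniform, so by~\eqref{eq:far} the event $\{\Y^{(i)}\in\mathcal F_\omega,\ \X^{(j)}\in\mathcal G_\omega\}$ has probability at most $e^{-\beta^2L/2}$. Summing over labels gives at most $2^{1-\beta^2L/4}$. This is below $\beta/6$ because $L\ge\log n$.
\end{pf}

\begin{lemma}\label{lem:shift}
There is a shift $0\le s<h$ with the following properties. Call $\Y$ \emph{good} for $\X$ if all but at most $2\beta m$ of the pairs $(i,i+s)$, $1\le i\le m-h$, are repairable. Let $\tilde\Y$ be the result of repairing all the repairable ones.
\begin{enumerate}
\item[(a)] For at least half of all $\X$, at least half of all $\Y\in\A^N$ are good.
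\item[(b)] If $\Y$ is good, then $\tilde\Y$ and $\X$ have a common subsequence of length at least $(1-6\beta)n$, and the clocked program has the same final state on $(\X,\tilde\Y)$ as on $(\X,\Y)$.
\end{enumerate}
\end{lemma}
\begin{pf}
A scan of $r$ reads meets at most $r/L+2$ blocks, so the blocks receive at most $U/L+2J$ visits in total. By~\eqref{eq:param}, the number of busy blocks is at most $\beta n/(12L)\le\beta m/6$.

Visits to different blocks do not overlap in time, so there are at most $T/(\gamma L)$ heavy pairs. Choose $s$ uniformly from $\{0,\dots,h-1\}$. By~\eqref{eq:param} and $n/L\le2m$, the expected number of heavy pairs of the form $(i,i+s)$ is at most
\[
\frac{T}{\gamma Lh}\le\frac{\beta^2n^2}{24L^2h}\le\frac{\beta m}{6}.
\]
By Lemma~\ref{lem:pair}, for uniform $\X$, $\Y$ and $s$, the expected number of $i\le m-h$ with $(i,i+s)$ not repairable is thus at most $3\cdot\beta m/6=\beta m/2$. Fix an $s$ for which this bound holds. By Markov's inequality, for at least half of all $\X$ the expectation over $\Y$ is at most $\beta m$. A second application of Markov's inequality gives (a).

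For (b), match each repaired block $i$ with $\X^{(i+s)}$ in the positions where they agree. Since $hL\le\beta n+L$ and $L\le\beta n$, the resulting common subsequence has length at least
\[
(m-h-2\beta m)L-\beta n\ \ge\ (n-L)-(\beta n+L)-3\beta n\ \ge\ (1-6\beta)n .
\]
The statement about the final state follows from Lemma~\ref{lem:paste}.
\end{pf}

Now group the blocks of $\Y$ into \emph{segments} of $h$ consecutive blocks, the last possibly shorter. Since $\beta n/2\le hL\le2\beta n$, there are $\kappa=O(1)$ segments, each of length at most $2\beta n$.

\begin{lemma}\label{lem:inj}
Fix $\X$, and suppose that the clocked program sends distinct messages for distinct admissible files of length $N$. Then a good $\Y$ is determined by its message together with the traces of its segments.
\end{lemma}
\begin{pf}
Let $\Y$ and $\Y'$ be good, with the same message and the same segment traces. Fix a segment $\Sigma$. The entry and exit states of a visit to $\Sigma$ determine which positions of the message are written during that visit. Hence corresponding visits to $\Sigma$ write the same bits on $\Y$ and on $\Y'$.

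Obtain $\Z$ from $\Y$ by making only those repairs of Lemma~\ref{lem:shift} that lie outside $\Sigma$. By Lemma~\ref{lem:paste}, the visits to $\Sigma$ are the same on $\Z$ as on $\Y$. Obtain $\Z'$ from $\Z$ by writing $\Y'_\Sigma$ in $\Sigma$. The string $\Y'_\Sigma$ fits the trace of $\Sigma$ and writes the same bits as $\Y_\Sigma$ in each visit. By Lemma~\ref{lem:paste} again, $\Z$ and $\Z'$ have the same message.

Both $\Z$ and $\Z'$ agree with $\tilde\Y$ outside $\Sigma$. So each has a common subsequence with $\X$ of length at least $(1-8\beta)n$. Each is therefore produced from $\X$ by at most $8\beta n\le\delta n$ deletions and at most $N-n+8\beta n\le\epsilon n$ insertions. Both are admissible, so $\Z=\Z'$, that is, $\Y_\Sigma=\Y'_\Sigma$. This holds for every segment.
\end{pf}

We can now prove the main result.

\begin{theorem}\label{thm:LB}
Fix $q\ge2$, $\epsilon,\delta\in(0,1)$ and $0\le\epsilon'<\epsilon$. There are constants $c,C>0$ such that the following holds for all large $n$ and all $n\le N\le(1+\epsilon')n$. Suppose that a deterministic zero-error encoder has parameters $(T,U,J,S)$ with
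\[
TUS\le cn^3 .
\]
Then for at least half of all $\X\in\A^n$, some $\Y\in\ball(\X)$ of length $N$ has a message of at least
\[
N\log q-CJS\quad\text{bits.}
\]
\end{theorem}
\begin{pf}
If $JS>cn$, the bound is trivial for $C\ge(2\log q)/c$. So assume~\eqref{eq:small}, and take any $\X$ for which at least half of all $\Y$ are good. If some admissible file of length $N$ has a message of at least $N\log q$ bits, we are done. Otherwise the clocked program agrees with the encoder on all such files, and Lemma~\ref{lem:inj} applies.

Each scan begins at most one visit to a given segment, so each segment has at most $2^{2J\sigma+1}$ possible traces. Let $\ell$ be the greatest length of a message that the clocked program sends on a good $\Y$. Lemma~\ref{lem:inj} gives
\[
\tfrac12q^N\le2^{\ell+1}\cdot2^{\kappa(2J\sigma+1)} .
\]
Hence $\ell\ge N\log q-O(JS)$. For a good $\Y$ attaining $\ell$, Lemma~\ref{lem:shift}(b) shows that $\tilde\Y$ is admissible and also has a message of length $\ell$.
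\end{pf}

\begin{remark}
For $p$ passes, the hypothesis becomes $pTS\le cn^2$ after adjusting $c$, and the saving is $O(pS)$ bits. If $pTS=o(n^2)$, we may let $\epsilon'$ tend to $\epsilon$. The worst-case rate is then at least $(1+\epsilon)\log q-o(1)$, which is the rate of ignoring the old file altogether.
\end{remark}

Lemma~\ref{lem:shift} does not use the correctness of the encoder, so it applies to other tasks. Let $d(\X,\Y)$ be the least number of InDels that turn $\X$ into $\Y$.

\begin{corollary}\label{cor:ED}
Fix $\alpha\ge1$. Suppose that a deterministic algorithm outputs an integer between $d(\X,\Y)$ and $\alpha d(\X,\Y)$ for all $\X,\Y\in\A^n$, using $p$ passes over $\Y$, $T\ge n$ probes to $\X$, and $S\ge\log n$ bits of memory. Then $pTS=\Omega(n^2)$.
\end{corollary}
\begin{pf}
Keep the answer in the final state, at a cost of $O(\log n)$ bits. Take $\epsilon'=0$, and take $\epsilon=\delta$ so small that $12\alpha\beta<1/10$. If $pTS$ is a small enough multiple of $n^2$, then~\eqref{eq:small} holds. Choose $\X$ as in Lemma~\ref{lem:shift}(a). With $k=\lfloor n/20\rfloor$, at most $\binom nk^2q^k<q^n/2$ files $\Y\in\A^n$ have $d(\X,\Y)\le n/10$. So some good $\Y$ has $d(\X,\Y)>n/10$. But $\tilde\Y$ receives the same answer and has $d(\X,\tilde\Y)\le12\beta n$, a contradiction.
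\end{pf}

\section{Algorithm and Performance}
Our two encoders share a message format and a decoder. Each block of $\Y$ is described relative to a substring of $\X$, whose position is sent as a pointer. The pointers need not increase. So the encoder need not find where a block came from, and any position that describes it equally cheaply will do.

Put $g=\lceil\log n\rceil$, and let $\lambda$ be an integer with $\log g\le\lambda\le g^{2/3}$. In this section the block length is $L=g^2$.

\subsection{Algorithm}
\noindent\textbf{Step 1 (pieces).}
The \emph{type} $t$ of a script with at most $\lambda$ operations lists its numbers of keeps, deletions and insertions. It determines how many symbols are consumed and produced. For a string $x$ of the consumed length, let $\mathcal S_t(x)$ be the set of outputs of scripts of type $t$, and let $P_t(y|x)$ be the fraction of these scripts that produce $y$. Define a distribution on $\mathcal S_t(x)$ by
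\[
Q_t(y|x)=\frac12\Big(P_t(y|x)+\frac1{|\mathcal S_t(x)|}\Big).
\]
A \emph{piece} consists of $t$ followed by the Shannon--Fano--Elias codeword~\cite{cover} of $y$ under $Q_t(\cdot|x)$. Its length is at most $-\log Q_t(y|x)+O(\log\lambda)$. By enumeration, it can be encoded and decoded in time $2^{O(\lambda)}$ with $O(\lambda)$ bits of memory. A \emph{literal} piece is one whose type has only insertions. It sends up to $\lambda$ arbitrary symbols in $O(\lambda)$ bits.

\smallskip
\noindent\textbf{Step 2 (blocks).}
Cut $\Y$ into blocks of length $L$. A codeword for a block is a flag bit followed by one of two descriptions:
\begin{itemize}
\item the block itself, for a total of $M=1+\lceil L\log q\rceil$ bits; or
\item a pointer $j\in\{0,\dots,n\}$ and a sequence of pieces, ending as soon as the block has been produced. The pieces consume consecutive substrings of $\X$ starting after position $j$, at most $gL$ symbols in all.
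\end{itemize}
For a given pointer, a shortest codeword is a shortest path in a graph whose $(gL+1)(L+1)$ vertices record the numbers of symbols consumed and produced. Finding it takes time $2^{O(\lambda)}$ and memory $g^{O(1)}$.

For each block, the encoder searches a set of pointers and sends the shortest codeword found. The verbatim codeword is always a candidate, so no block costs more than $M$ bits. One further bit per block signals whether a full block follows, and the final partial block is sent verbatim with its length. This framing costs $O(N/L+L)$ bits. Whichever pointers are searched, the decoder recovers $\Y$ exactly, in time $(N+1)2^{O(\lambda)}$.

\smallskip
\noindent\textbf{Step 3a (deterministic search).}
Read the next $\Theta(S/L)$ blocks into memory. Slide a buffer of $gL$ symbols once across $\X$, trying every pointer for every stored block and keeping the best codeword for each. Send these codewords and repeat.

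\smallskip
\noindent\textbf{Step 3b (randomized search).}
Put $b=2^\lambda$, $B=2bg^4$ and $\theta=1/g$. Let $D$ be the largest integer with $LB^D\le n/g^4$, so that $1\le D\le g/\lambda$. Put $w_0=\lceil n/b^{D-1}\rceil$ and $w_\ell=w_0b^\ell$.

For $0\le\ell\le D$, partition the sequence of blocks into \emph{level-$\ell$ strips} of $B^\ell$ consecutive blocks. A \emph{level-$\ell$ window} is an interval $[aw_\ell,(a+2)w_\ell)$ with $a$ a nonnegative integer. For $\ell\ge1$, it contains $K=2b-1$ windows of level $\ell-1$, called its \emph{children}. For a strip $I$ and a window $W$ of level $\ell$, the procedure $\mathrm{Send}(I,W)$ works as follows.

If $\ell=0$, it encodes the single block of $I$ by searching the pointers in $W\cap\{0,\dots,n\}$. If $\ell\ge1$, it gives each child of $W$ weight $1$. It then treats the $B$ strips $I'\subset I$ of level $\ell-1$ in order, making one of two moves for each:
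\begin{itemize}
\item With probability $\theta$ it \emph{explores}. It picks a uniform child $W'$ and runs $\mathrm{Send}(I',W')$. It then multiplies the weight of $W'$ by $1-\theta f$, where $f\in[0,1]$ is the total length of the codewords just sent, divided by $MB^{\ell-1}$.
\item Otherwise it picks a child $W'$ with probability proportional to its weight and runs $\mathrm{Send}(I',W')$. The weights do not change.
\end{itemize}
The encoder runs $\mathrm{Send}(I,[0,2w_D))$ on each level-$D$ strip in turn, with fresh coins, and stops when $\Y$ ends. Each block is encoded before the next one is read.

\subsection{Performance}
We compare both encoders with a script $\E$ that produces $\Y$ from $\X$. Cut $\E$ into $G\le\lceil(n+N)/\lambda\rceil$ consecutive groups of $\lambda$ operations, the last possibly shorter. Let group $k$ have type $t_k$, consume $x_k$ and produce $y_k$. Define
\[
\Lambda(\X,\E)=-\sum_{k=1}^G\log Q_{t_k}(y_k|x_k).
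\]

\begin{lemma}\label{lem:opt}
Suppose that for all $\X$ and $\E$, an encoder's expected message length on the resulting pair is at most
\begin{equation}\label{eq:target}
\Lambda(\X,\E)+O\Big((n+N)\frac{\log\lambda}{\lambda}\Big).
\end{equation}
Then it has redundancy $O(n\log\lambda/\lambda)$.
\end{lemma}
\begin{pf}
For an admissible pair, take $\E$ with at most $\epsilon n$ insertions and $\delta n$ deletions. Concatenation maps $\prod_k\mathcal S_{t_k}(x_k)$ into $\ball(\X)$. This map is injective because the types fix the lengths of the parts. Hence
\[
\Lambda(\X,\E)\le G+\sum_k\log|\mathcal S_{t_k}(x_k)|\le G+\log|\ball(\X)|,
\]
which gives~\eqref{eq:opt1}.

For random edits, let $\E$ be the actual script and $\mathbf t=(t_1,\dots,t_G)$. Given $\X$ and $\mathbf t$, all scripts with these types are equally likely. So the groups are independent and uniform within their types, and $\Y$ has conditional probability $\prod_kP_{t_k}(y_k|x_k)$. Therefore
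\[
\Ex\Lambda(\X,\E)\le\Ex G+H(\Y|\X,\mathbf t)\le O(n/\lambda)+H(\Y|\X),
\]
which gives~\eqref{eq:opt2}.
\end{pf}

\begin{lemma}\label{lem:ref}
For every $\X$ and $\E$, there are pointers $0\le j_1\le\dots\le j_{\lfloor N/L\rfloor+1}\le n$ and numbers $r_i\ge0$, one for each full block, with two properties. First, $\sum_ir_i$ is bounded by~\eqref{eq:target}. Second, if $j_{i+1}-j_i\le gL$, then block $i$ has a codeword of length $r_i$ with pointer $j_i$.
\end{lemma}
\begin{pf}
Let $k_i\ge0$ be least such that the first $k_i$ groups produce at least $(i-1)L$ symbols, and let $j_i$ be the number of symbols that they consume. A group produces at most $\lambda<L$ symbols. So block $i$ consists of fewer than $\lambda$ symbols, then the outputs of groups $k_i+1,\dots,k_{i+1}-1$, and then between $1$ and $\lambda$ symbols.

Describe the block by the pointer $j_i$, a literal piece for each end, and one piece for each of these groups. Let $r_i$ be the length of this description with its flag. It consumes at most $j_{i+1}-j_i$ symbols, which proves the second property. No group is used for two blocks, and the flag, pointer and literal pieces take $O(g)$ bits per block. Thus $\sum_ir_i\le\Lambda(\X,\E)+O(G\log\lambda+N/g)$.
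\end{pf}

Let $I$ be a strip of full blocks $i,\dots,i'$, and write $|I|$ for its number of blocks. Call $I$ \emph{stretched} if $j_{i'+1}-j_i>gL|I|$. The pointers are nondecreasing and at most $n$. Hence
\begin{equation}\label{eq:stretch}
\text{at each level, the stretched strips contain at most } n/(gL)\text{ blocks in total.}
\end{equation}

\subsubsection{Performance of the deterministic encoder}
\begin{theorem}\label{thm:det}
There is a constant $C'$ such that, for $(\log n)^{C'}\le S\le n$, the encoder of Step~3a reads $\Y$ once, uses $S$ bits of memory, and has redundancy $O(n\log\lambda/\lambda)=o(n)$. It makes $O(n+nN/S)$ probes, which is $O(n^2/S)$ on admissible pairs.
\end{theorem}
\begin{pf}
A stored block and its best codeword take $O(L)$ bits. The buffer and the shortest-path computation take $g^{O(1)}$ bits. There are $O(1+N/S)$ sweeps of $\X$, each with $n$ probes.

By Lemma~\ref{lem:ref}, block $i$ costs at most $r_i$ unless it is stretched. By~\eqref{eq:stretch}, the stretched blocks cost at most $Mn/(gL)=O(n/g)$ bits together. So~\eqref{eq:target} holds, and Lemma~\ref{lem:opt} applies.
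\end{pf}

\begin{remark}
Theorem~\ref{thm:LB} needs both kinds of edit. If only insertions or only deletions occur, one file is a subsequence of the other. Greedy matching then finds a script in one pass, with $O(n)$ probes and $O(\log n)$ memory. Sending its groups as pieces attains~\eqref{eq:opt1} with $\rho=o(n)$.
\end{remark}

\subsubsection{Performance of the randomized encoder}
The rule for choosing children obeys a standard regret bound, which we prove in the Appendix.

\begin{lemma}\label{lem:bandit}
Fix losses $f_s(W')\in[0,1]$ for each round $1\le s\le B$ and each of the $K$ children $W'$. For every child $W^*$, the expected total loss of the children picked by the rule of Step~3b is at most $\sum_sf_s(W^*)+3\theta B$.
\end{lemma}

Let $z(I)$ be the sum of $|I'|$ over the stretched strips $I'\subseteq I$ of all levels.

\begin{lemma}\label{lem:tree}
Let $I$ be a level-$\ell$ strip of $B^\ell$ full blocks, and let $W$ be a level-$\ell$ window containing $j_i$ for every $i\in I$. The codewords sent by $\mathrm{Send}(I,W)$ have expected total length at most
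\[
\sum_{i\in I}r_i+M\big(3\theta\ell|I|+z(I)\big).
\]
\end{lemma}
\begin{pf}
If $I$ is stretched, then $z(I)\ge|I|$ and the trivial bound $M|I|$ suffices. So assume that it is not, and use induction on $\ell$. The case $\ell=0$ is Lemma~\ref{lem:ref}.

For $\ell\ge1$, the pointers $j_i$ with $i\in I$ differ by at most $gLB^\ell$. Also
\[
w_{\ell-1}\ge\frac{n}{b^{D-\ell}}\ge\frac{g^4LB^D}{B^{D-\ell}}\ge gLB^\ell .
\]
The children of $W$ have length $2w_{\ell-1}$, are spaced $w_{\ell-1}$ apart, and cover $W$. So one child $W^*$ contains all these pointers.

Let $I_1,\dots,I_B$ be the strips of level $\ell-1$ in $I$. For the analysis, draw independent coins in advance for every possible call $\mathrm{Send}(I_s,W')$. A call depends only on the files, its arguments and its own coins. So this does not change the algorithm, and it fixes all the normalized lengths $f_s(W')$. Apply Lemma~\ref{lem:bandit}, and then average over these coins. The expected length for $\mathrm{Send}(I,W)$ is at most the sum of the expected lengths for the calls $\mathrm{Send}(I_s,W^*)$, plus
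\[
3\theta B\cdot MB^{\ell-1}=3\theta M|I|.
\]
The induction hypothesis applies to each of those calls, and the claim follows.
\end{pf}

\begin{theorem}\label{thm:ran}
The encoder of Step~3b has zero error, reads $\Y$ once, and has redundancy $O(n\log\lambda/\lambda)=o(n)$. On every admissible pair, \eqref{eq:opt1} also holds with probability $1-n^{-\omega(1)}$ for a redundancy of this order. The encoder uses $2^{O(\lambda)}$ bits of memory and expected time
\[
(N+1)\,2^{O(\lambda+(g\log g)/\lambda)} .
\]
In particular, for $N=O(n)$:
\begin{enumerate}
\item[(a)] the choice $\lambda=\lceil\sqrt{g\log g}\,\rceil$ gives time $n\,2^{O(\sqrt{\log n\log\log n})}$ and memory $2^{O(\sqrt{\log n\log\log n})}$;
\item[(b)] for every fixed $\eta>0$, a large constant multiple of $\log g$ as $\lambda$ gives time $O(n^{1+\eta})$ and polylogarithmic memory.
\end{enumerate}
\end{theorem}
\begin{pf}
The window $[0,2w_D)$ contains all pointers, so Lemma~\ref{lem:tree} applies to each complete level-$D$ strip. The incomplete strip costs at most $MB^D=O(n/g^4)$ bits. By~\eqref{eq:stretch} and $D\le g/\lambda$, the expected message length exceeds $\sum_ir_i$ by at most
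\[
M\Big(3\theta D\frac NL+(D+1)\frac n{gL}\Big)+O\Big(\frac n{g^4}+\frac NL+L\Big)=O\Big(\frac{n+N}{\lambda}\Big).
\]
Thus~\eqref{eq:target} holds, and Lemma~\ref{lem:opt} gives the redundancy.

For a fixed admissible pair, the level-$D$ strips have independent costs. The cost of a strip $I$ lies in $[0,M|I|]$, and the squares of these ranges sum to $O(n^2/g^4)$. By Hoeffding's inequality, the length exceeds its mean by $n/g$ with probability $e^{-\Omega(g^2)}=n^{-\omega(1)}$.

At any time, at most $D$ active calls store weights. Each stores $K$ rational weights of $O(B\log g)$ bits. So the memory is $2^{O(\lambda)}$, and updating the weights and sampling exactly from fair coins take expected time $2^{O(\lambda)}$ per block. Each block also requires a search of at most $2w_0$ pointers, at time $2^{O(\lambda)}$ each. The maximality of $D$ gives $n<g^6B^{D+1}$, and hence
\[
w_0\le1+g^6\,bB\,(2g^4)^D=2^{O(\lambda+(g\log g)/\lambda)} .
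\]
This proves the time bound. Statements (a) and (b) follow by substitution.
\end{pf}

\appendices
\section{Proof of Lemma~\ref{lem:bandit}}
This is the usual multiplicative-weights argument; compare~\cite{auer}. Let $\pi_s$ be the normalized weight vector before round $s$. Put $\hat f_s(W')=f_s(W')$ if round $s$ explores $W'$, and $\hat f_s(W')=0$ otherwise. Given the past, $\hat f_s$ has expectation $\theta f_s/K$.

Round $s$ multiplies the total weight by $1-\theta\langle\pi_s,\hat f_s\rangle$. The total starts at $K$ and is always at least the weight of $W^*$. Since $e^{-u-u^2}\le1-u\le e^{-u}$ for $0\le u\le1/2$, we get
\[
\exp\Big(-(\theta+\theta^2)\sum_s\hat f_s(W^*)\Big)\le K\exp\Big(-\theta\sum_s\langle\pi_s,\hat f_s\rangle\Big).
\]
Take logarithms and expectations, and multiply by $K/\theta^2$. This gives
\[
\Ex\sum_s\langle\pi_s,f_s\rangle\le(1+\theta)\sum_sf_s(W^*)+\frac{K\ln K}{\theta^2}\le\sum_sf_s(W^*)+2\theta B,
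\]
because $K\ln K\le2bg=\theta^3B$. Given the past, the expected loss in round $s$ is at most $\langle\pi_s,f_s\rangle+\theta$. Summing over the rounds proves the lemma.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ajtai} M.~Ajtai, R.~Burns, R.~Fagin, D.~D.~E. Long, and L.~Stockmeyer, ``Compactly encoding unstructured inputs with differential compression,'' \emph{J. ACM}, vol.~49, no.~3, 2002.
\bibitem{wang} Q.~Wang, V.~Cadambe, S.~Jaggi, M.~Schwartz, and M.~M\'edard, ``File updates under random/arbitrary insertions and deletions,'' arXiv:1502.07830, 2015.
\bibitem{wangj} Q.~Wang, S.~Jaggi, M.~M\'edard, V.~R. Cadambe, and M.~Schwartz, ``File updates under random/arbitrary insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~10, 2017.
\bibitem{ma} N.~Ma, K.~Ramchandran, and D.~Tse, ``A compression algorithm using mis-aligned side-information,'' in \emph{Proc. ISIT}, 2012.
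\bibitem{saks} M.~Saks and C.~Seshadhri, ``Space efficient streaming algorithms for the distance to monotonicity and asymmetric edit distance,'' in \emph{Proc. SODA}, 2013.
\bibitem{cheng} K.~Cheng, A.~Farhadi, M.~Hajiaghayi, Z.~Jin, X.~Li, A.~Rubinstein, S.~Seddighin, and Y.~Zheng, ``Streaming and small space approximation algorithms for edit distance and longest common subsequence,'' in \emph{Proc. ICALP}, 2021.
\bibitem{li} X.~Li and Y.~Zheng, ``Lower bounds and improved algorithms for asymmetric streaming edit distance and longest common subsequence,'' arXiv:2103.00713, 2021.
\bibitem{yu} H.~Yu and W.~Zhan, ``Randomized vs.\ deterministic separation in time-space tradeoffs of multi-output functions,'' arXiv:2306.15817, 2023.
\bibitem{mao} X.~Mao and A.~Rubinstein, ``Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time,'' arXiv:2603.29702, 2026.
\bibitem{openai} OpenAI, ``An almost-linear approximation scheme for edit distance,'' preprint, github.com/openai/math, 2026.
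\bibitem{duris} P.~\v{D}uri\v{s} and Z.~Galil, ``A time-space tradeoff for language recognition,'' \emph{Math. Systems Theory}, vol.~17, 1984.
\bibitem{agk} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, 1976.
\bibitem{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Polylogarithmic approximation for edit distance and the asymmetric query complexity,'' in \emph{Proc. FOCS}, 2010.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, 2002.
\bibitem{chain} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz, ``Algorithmic chaining and the role of partial feedback in online nonparametric learning,'' in \emph{Proc. COLT}, 2017.
\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
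\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
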